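# Beyond 3ⁿ: Bifurcation, Multistability, and Algebraic Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A tanh neuron with a self-connection has at most three fixed points, so $n$ uncoupled neurons have at most $3^n$. Coupling has been expected not to increase this number. We show that it can. A degree-one spectral filter on the complete graph makes almost all of the $3^n$ activity patterns undergo a second, collective pitchfork bifurcation. For example, the tanh network with weights $20I-\frac{56}{n}\mathbf 1\mathbf 1^\top$ has at least $(3-o(1))\,3^n$ fixed points.

We then classify all real-analytic activations. If one neuron has at most $D$ nondegenerate fixed points, and $D$ is attained, then the bound $D^n$ holds for every $n$ if and only if the graph of the activation lies on an algebraic curve of degree at most $D$. Otherwise it fails by an exponential factor. Finally, we prove that the maximal numbers of attracting and of nondegenerate fixed points have the same exponential growth rate. In particular, tanh networks can have $(3+c)^n$ attracting fixed points, with $c>0$.

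## 1 Introduction

Recurrent neural networks store memories and decisions as fixed points (Hopfield, 1984). A basic measure of their capacity is the largest number of fixed points that $n$ neurons can support. For tanh and the logistic function, one neuron supports three, two of which are stable. Uncoupled or weakly coupled copies give $3^n$ fixed points, of which $2^n$ are stable.

The natural guess is that $3^n$ is the maximum. As far as we know, it goes back to Beer's (1995) study of small circuits. We call it the *$3^n$ law*. It is true for both standard simplifications of tanh. For the cubic Taylor polynomial it follows from Bézout's theorem, and for the clipped linear function it follows by counting linear regions. For tanh itself we know of no earlier proof or counterexample. The general upper bound of Khovanskii (1991) is $2^{O(n^2)}$.

In this work we disprove the law, using a construction that resembles one Turan et al. (2026) developed against oversmoothing in graph neural networks. They reduce a network to a scalar equation for one graph mode and show that this mode undergoes a pitchfork bifurcation. They then use a polynomial filter of the adjacency matrix to choose the mode. Their reduction takes place at the zero state. We perform one at each of the $3^n$ patterns of an uncoupled network, and choose a filter that makes the same mode bifurcate at almost all of them.

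We prove three results:

- **A counterexample.** An explicit symmetric tanh network has more than $2\cdot 3^n$ fixed points once $n\ge 2\cdot10^6$ (Theorem 3.2).
- **A classification of activations.** The product bound holds exactly when Bézout's theorem gives it (Theorem 4.2). It fails for tanh, the logistic function, arctan, erf and softplus.
- **A stabilization theorem.** Requiring the fixed points to be attracting costs nothing on the exponential scale (Theorem 5.1). So even the number of attractors can exceed $3^n$.

## 2 Related Work

**Multistability of recurrent networks.** Beer (1995) described one- and two-neuron circuits, with up to three and nine equilibria. MacKay and Sepulchre (1995) studied the persistence of patterns in weakly coupled bistable units. Cheng, Lin and Shih (2006) gave conditions for $3^n$ equilibria of which $2^n$ are stable. These are the closest constructions we know. Work on random weights concerns expected counts, not maximal ones (Wainrib and Touboul, 2013; arXiv:2612.43803). Haas (2002) disproved a product bound of similar flavor for sparse polynomial systems, by a different mechanism.

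**Bifurcation and coupled bistable units.** The pitchfork viewpoint is taken from Turan et al. (2026), who also use a scalar reduction and select a mode by a filter, although our proofs do not rely on their theorems. Schimmenti and Ciarchi (2026) apply bifurcation theory to softmax Hopfield networks. Labeling the equilibria of globally coupled units by one branch per unit is standard, for instance for bistable springs (Puglisi and Truskinovsky, 2000). Our stabilization combines three known tools: the anti-integrable limit (Aubry and Abramovici, 1990), folding by composition (Montúfar et al., 2014), and diagonal stabilization (Fisher and Fuller, 1958).

**Traces of curves.** The sum of the intersection points of a plane algebraic curve with a line moves affinely when the line is translated. The converse is a classical form of the converse of Abel's theorem (Griffiths, 1976; Wood, 1984). The same principle underlies the trace test of Sommese, Verschelde and Wampler (2002). Lemma 4.1 is this known result in our notation, and we include its proof. The new step is to turn a non-affine trace into additional fixed points.

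## 3 A Bifurcation Perspective on Counting Fixed Points

### 3.1 Capacity as a Fixed-Point Count

Throughout, $\phi:\mathbb R\to\mathbb R$ is real-analytic and nonconstant, and it acts entrywise. A *network* $(W,b)$ with $n$ neurons is the iteration

$$x^{(\ell+1)}=\phi\big(Wx^{(\ell)}+b\big),\qquad W\in\mathbb R^{n\times n},\ b\in\mathbb R^n. \tag{1}$$

At a fixed point $x$, put $z=Wx+b$ and $\Phi=\operatorname{diag}\phi'(z)$. The fixed point is *nondegenerate* if $I-\Phi W$ is invertible, or equivalently if $I-W\Phi$ is. It is *attracting* if $\Phi W$ has spectral radius less than one.

The map $x\mapsto z$ identifies fixed points with equilibria of $\dot z=-z+W\phi(z)+b$. Attracting fixed points give exponentially stable equilibria, so our constructions also apply in continuous time.

Let $E(n)$ and $S(n)$ be the suprema, over all $n$-neuron networks, of the numbers of nondegenerate and of attracting fixed points. Placing networks side by side gives $E(n+n')\ge E(n)E(n')$. By Fekete's lemma,

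$$\Gamma:=\lim_{n\to\infty}E(n)^{1/n}=\sup_n E(n)^{1/n}\in[1,\infty]. \tag{2}$$

The limit also equals the supremum for $S$, and for counts restricted to symmetric $W$. With $D=E(1)$, we have $E(n)\ge D^n$. We say that the *product law* holds if $E(n)=D^n$ for all $n$.

### 3.2 Reduction to a Collective Mode

Fix an $s$-neuron network $(W,b)$, which we call a *module*, and vectors $u,v\in\mathbb R^s$. Couple $N$ copies through their average:

$$x_i\ \mapsto\ \phi(Wx_i+b+\mu u),\qquad \mu=\theta+\frac KN\sum_{i=1}^N v^\top x_i. \tag{3}$$

This is a network with $sN$ neurons. Its weight matrix is $I\otimes W+K\,A\otimes uv^\top$, where $A=\frac1N\mathbf 1\mathbf 1^\top$ is the normalized adjacency matrix of the complete graph with self-loops. For $s=1$, $W=w$ and $u=v=1$, it is the polynomial filter $wI+KA$.

Suppose that for $h$ in an open interval $\mathcal I$, the module $(W,b+hu)$ has $m$ distinct nondegenerate fixed points $x^1(h),\dots,x^m(h)$, depending analytically on $h$. Define the *mean response*

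$$\tau(h)=\frac1m\sum_{j=1}^m v^\top x^j(h).$$

**Lemma 3.1 (Collective bifurcation).** *Let $K\neq0$, and suppose that $|v^\top x^j(h)|\le B$ on $\mathcal I$. Suppose that*

$$G(\mu)=\theta_0+K\tau(\mu)-\mu$$

*alternates in sign at points $\mu_0<\dots<\mu_M$ of $\mathcal I$, with $|G(\mu_l)|\ge\kappa>0$ for every $l$. Then, for each $N$ and every $\theta$ sufficiently close to $\theta_0$, network (3) has at least*

$$M\Big(1-(M+1)\,e^{-N\kappa^2/(2K^2B^2)}\Big)\,m^N$$

*fixed points. For almost every such $\theta$, these fixed points are nondegenerate.*

Appendix A.1 contains the proof. The $m^N$ patterns have different reduced equations, but by the law of large numbers almost all of these are close to $G=0$.

> *A bifurcation of the mean response is a bifurcation of almost every pattern.*

### 3.3 A Second Pitchfork

**Theorem 3.2 (Failure of the $3^n$ law).** *Let $\phi=\tanh$ and $W=20I-56A$, where $A=\frac1n\mathbf 1\mathbf 1^\top$.*

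1. **(Count)** *The network $(W,0)$ has at least*
$$3\big(1-4e^{-n/800000}\big)\,3^n$$
*fixed points. This exceeds $2\cdot3^n$ for $n\ge2\cdot10^6$.*
2. **(Nondegeneracy)** *For almost every sufficiently small $\theta$, the network $(W,\theta\mathbf 1)$ has at least this many nondegenerate fixed points.*
3. **(Exponential gain)** *For all large $n$, some symmetric $n$-neuron tanh network has at least $(3+10^{-6})^n$ nondegenerate fixed points.*

Appendix A.2 contains the proof.

**Interpretation.** In a typical pattern, a third of the neurons are near $+1$, a third are near $-1$, and a third lie on the middle branch. The first two groups cancel in the average. The common value $y$ of the middle group therefore satisfies

$$y\approx\tanh\big((20-\tfrac{56}{3})\,y\big)=\tanh\big(\tfrac43\,y\big).$$

This is the equation of a single neuron beyond its pitchfork threshold, and it has three solutions. The middle group acts as one extra neuron.

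## 4 Algebraic Activations and the Product Law

### 4.1 Traces of Fixed Points

The mechanism above needs a mean response that is not affine. We now determine when one exists.

Let a module $(W_0,b_0)$ have $m\ge1$ distinct nondegenerate fixed points. By the implicit function theorem, they extend to distinct nondegenerate analytic branches $x^j(W,b)$ on an open box $\mathcal U\times\mathcal V$ around $(W_0,b_0)$. Their *trace* is $T(W,b)=\sum_jx^j(W,b)$.

**Lemma 4.1 (Converse of Abel's theorem).** *Suppose that $T(W,\cdot)$ is affine on $\mathcal V$ for every $W\in\mathcal U$. Then $P(z,\phi(z))\equiv0$ for some nonzero polynomial $P$. If the module has one neuron, $P$ can be chosen of degree $m$.*

Appendix A.3 contains the proof.

### 4.2 Classification of Activations

**Theorem 4.2 (Dichotomy).** *Suppose that $D=E(1)$ is finite.*

1. **(Bézout case)** *If the graph of $\phi$ lies on an algebraic curve of degree at most $D$, then $E(n)=D^n$ for all $n$.*
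2. **(All other activations)** *Otherwise there are $w,K\in\mathbb R$ such that the $n$-neuron network with weights $wI+KA$ and a suitable common bias has at least $(2-o(1))D^n$ nondegenerate fixed points. Consequently $\Gamma>D$, even if only symmetric weights are allowed.*
3. **(No optimal module)** *If the graph of $\phi$ lies on no algebraic curve, then $\Gamma>E(s)^{1/s}$ for every $s$ such that $E(s)$ is finite.*

Appendix A.4 contains the proof.

Rolle's theorem gives $D\le3$ when $\phi''$ has one zero, and $D\le2$ when it has none. The following activations attain these values. The first two rows consist of transcendental functions.

| Activation $x=\phi(z)$ | $D$ | Algebraic curve | Product law |
|---|---|---|---|
| tanh, logistic, arctan, erf | 3 | none | fails |
| softplus | 2 | none | fails |
| $2z/(1+\sqrt{1+4z^2})$ | 3 | $z(1-x^2)=x$ | holds |
| $(z+\sqrt{z^2+4})/2$ | 2 | $x^2-zx=1$ | holds |

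**Remark 4.3.** The activation in the third row is odd, increasing and bounded, with $\phi'(0)=1$ and $\phi'''(0)<0$. It has the same supercritical pitchfork as tanh. So the $3^n$ law is decided neither by the sigmoid shape nor by the local normal form.

**Remark 4.4.** For tanh, every $E(s)$ is finite by Khovanskii's bound. Part 3 then shows that the law cannot be repaired by replacing the single neuron with a larger building block. Suitably many coupled copies, after an arbitrarily small change of the block's parameters, always beat uncoupled copies.

## 5 Generalization to Attracting Fixed Points

The typical fixed points of Theorem 3.2 have many neurons on the unstable middle branch. With asymmetric weights, this instability can be removed at a bounded cost.

**Theorem 5.1 (Stabilization).** *Suppose that some $s$-neuron network has $m$ nondegenerate fixed points. Then for every $N\ge1$,*

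$$S\big(s(N+1)\big)\ \ge\ 2^{-s}m^N.$$

*Consequently, $\lim_{n\to\infty}S(n)^{1/n}=\Gamma$.*

Appendix A.5 contains the proof. We rewire $N$ copies of the module as a feedforward chain, which has no unstable directions. We then close the loop with $s$ neurons tuned near the critical coupling $\alpha w=1$, where $\alpha$ is the slope of the activation. These neurons act as slow integrators.

**Corollary 5.2 (More than $3^n$ attractors).** *For all large $n$, some $n$-neuron tanh network has at least $(3+10^{-6})^n$ attracting fixed points. For every activation in part 2 of Theorem 4.2, there is $c>0$ such that $S(n)\ge(D+c)^n$ for all large $n$.*

## 6 Conclusion

Coupling can give sigmoid neurons more fixed points than they have separately, because a single filter can make one collective mode bifurcate at almost every pattern. Among analytic activations with finite $D$, the only exceptions are those for which Bézout's theorem enforces the bound $D^n$. The resulting growth rate is also attained by attractors.

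Our results settle the product law, but they do not determine $E(n)$. For tanh, the gain that we prove in the base is small and the explicit example is large. We do not determine the smallest $n$ with $E(n)>3^n$, nor whether $\Gamma$ is finite. The attractors of Theorem 5.1 use asymmetric weights on widely separated scales, and we give no lower bound on the size of their basins.

## References

- Aubry, S. and Abramovici, G. Chaotic trajectories in the standard map: the concept of anti-integrability. *Physica D* 43, 1990.
- Beer, R. D. On the dynamics of small continuous-time recurrent neural networks. *Adaptive Behavior* 3, 1995.
- Cheng, C.-Y., Lin, K.-H. and Shih, C.-W. Multistability in recurrent neural networks. *SIAM J. Appl. Math.* 66, 2006.
- Fisher, M. E. and Fuller, A. T. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.
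- Griffiths, P. Variations on a theorem of Abel. *Invent. Math.* 35, 1976.
- Haas, B. A simple counterexample to Kouchnirenko's conjecture. *Beiträge Algebra Geom.* 43, 2002.
- Hopfield, J. J. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS* 81, 1984.
- Khovanskii, A. G. *Fewnomials.* American Mathematical Society, 1991.
- MacKay, R. S. and Sepulchre, J.-A. Multistability in networks of weakly coupled bistable units. *Physica D* 82, 1995.
- Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- *On the number of equilibria of random recurrent neural networks.* arXiv:2612.43803.
- Puglisi, G. and Truskinovsky, L. Mechanics of a discrete chain with bi-stable elements. *J. Mech. Phys. Solids* 48, 2000.
- Schimmenti, V. M. and Ciarchi, M. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757, 2026.
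- Sommese, A. J., Verschelde, J. and Wampler, C. W. Symmetric functions applied to decomposing solution sets of polynomial systems. *SIAM J. Numer. Anal.* 40, 2002.
- Turan, E., Abel, G., Behmanesh, M., Pierson, E. and Ovsjanikov, M. Beyond ReLU: bifurcation, oversmoothing, and topological priors. arXiv:2602.15634, 2026.
- Wainrib, G. and Touboul, J. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110, 2013.
- Wood, J. A. A simple criterion for local hypersurfaces to be algebraic. *Duke Math. J.* 51, 1984.

## A Theoretical Results and Proofs

Sections A.1 and A.2 prove the counterexample. Sections A.3 and A.4 prove the classification, and Section A.5 treats attractors.

We use one observation repeatedly. Along a branch of nondegenerate fixed points with $W$ fixed, the map $b\mapsto z$ is a local diffeomorphism. Indeed, its inverse is $z\mapsto z-W\phi(z)$, whose derivative $I-W\Phi$ is invertible.

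### A.1 Proof of Lemma 3.1

**Step 1 (Reduced scalar equation).** For a pattern $\sigma\in\{1,\dots,m\}^N$ and $\mu\in\mathcal I$, define

$$H_\sigma(\mu)=\frac KN\sum_{i=1}^Nv^\top x^{\sigma_i}(\mu)-\mu.$$

If $\theta+H_\sigma(\mu)=0$, then $x_i=x^{\sigma_i}(\mu)$ is a fixed point of (3). Different pairs $(\sigma,\mu)$ give different fixed points. Indeed, $x$ determines $\mu$ through (3), and it then determines $\sigma$ because the branches are distinct.

**Step 2 (Concentration).** Choose $\sigma$ uniformly at random. Then $\theta_0+H_\sigma(\mu_l)$ has mean $G(\mu_l)$. Its random part is a sum of $N$ independent terms, each in $[-|K|B/N,\ |K|B/N]$.

Hoeffding's inequality bounds the probability of a deviation of at least $\kappa$ in a given direction by $e^{-N\kappa^2/(2K^2B^2)}$. Call $\sigma$ *good* if $\theta_0+H_\sigma(\mu_l)$ has the same strict sign as $G(\mu_l)$ for every $l$. By a union bound, the number of good patterns is at least

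$$\big(1-(M+1)e^{-N\kappa^2/(2K^2B^2)}\big)\,m^N.$$

These finitely many strict inequalities persist for $\theta$ near $\theta_0$. For each good $\sigma$, the function $\theta+H_\sigma$ then has a root in each of the $M$ intervals $(\mu_{l-1},\mu_l)$. This proves the count.

**Step 3 (Nondegeneracy).** By Sard's theorem, for almost every $\theta$ the number $-\theta$ is a regular value of every $H_\sigma$. Fix such a $\theta$. A kernel vector of the linearized fixed-point equation satisfies

$$(I-\Phi_iW)\,\delta x_i=\Phi_iu\,\delta\mu,\qquad \delta\mu=\frac KN\sum_iv^\top\delta x_i.$$

Each $I-\Phi_iW$ is invertible, so $\delta x_i=(x^{\sigma_i})'(\mu)\,\delta\mu$. The second equation becomes $H_\sigma'(\mu)\,\delta\mu=0$. Hence $\delta\mu=0$ and $\delta x=0$. ∎

### A.2 Proof of Theorem 3.2

**Step 1 (Branches of one neuron).** The equation $x=\tanh(20x+h)$ is equivalent to $f(x)=h$, where

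$$f(x)=\operatorname{artanh}x-20x,\qquad -1<x<1.$$

The function $f$ is odd. With $x_c=\sqrt{0.95}$, it decreases on $(-x_c,x_c)$ and increases on the two outer intervals, tending to $\pm\infty$ at $\pm1$. We have $0.85<x_c<0.999$ and

$$f(0.999)=\tfrac12\log1999-19.98<-16.$$

So for $|h|<16$ there are exactly three roots $r_-(h)<r_0(h)<r_+(h)$. They are simple, hence nondegenerate and analytic in $h$. Moreover $r_+\in(0.999,1)$ and $r_-\in(-1,-0.999)$, so that

$$|r_+(h)+r_-(h)|<0.001.$$

**Step 2 (Mean response).** Apply Lemma 3.1 with $s=1$, $u=v=1$, $m=3$, $B=1$, $K=-56$ and $\theta_0=0$. For $|t|\le0.85$, put $\mu(t)=20t-\operatorname{artanh}t$. This function is increasing, with $|\mu(t)|<16$ and $r_0(\mu(t))=-t$. Therefore

$$G(\mu(t))=-\tfrac{56}3\,(r_-+r_0+r_+)-\mu(t)=\operatorname{artanh}t-\tfrac43t+e(t),\qquad|e(t)|<0.019.$$

**Step 3 (Sign changes).** The function $\operatorname{artanh}t-\frac43t$ is odd. Its values at $t=0.5$ and $t=0.85$ are

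$$\tfrac12\log3-\tfrac23<-0.117,\qquad \tfrac12\log\tfrac{37}3-\tfrac{17}{15}>0.122.$$

So at $t=-0.85,\,-0.5,\,0.5,\,0.85$ the values $G(\mu(t))$ have signs $-,+,-,+$ and absolute value greater than $0.09$.

**Step 4 (Counting).** Take $M=3$, $\kappa=0.09$ and $N=n$. Since $2\cdot56^2/0.09^2<800000$, Lemma 3.1 gives the counts in parts 1 and 2. For $n\ge2\cdot10^6$, the factor multiplying $3^n$ is at least $3(1-4e^{-2.5})>2$.

By (2) for symmetric networks, their growth rate is at least

$$3\cdot2^{1/(2\cdot10^6)}>3+10^{-6}. \tag{4}$$

This proves part 3. ∎

### A.3 Proof of Lemma 4.1

**Step 1 (Weights versus biases).** Differentiating the fixed-point equation along a branch $x$ gives

$$(I-\Phi W)\,\partial_{b_i}x=\Phi e_i,\qquad(I-\Phi W)\,\partial_{W_{ik}}x=x_k\,\Phi e_i.$$

Hence $\partial_{W_{ik}}x=x_k\,\partial_{b_i}x$.

**Step 2 (Power sums).** Fix a coordinate $k$ and put $p_q=\sum_{j=1}^m(x^j_k)^q$. By Step 1, for all $i$ and $q\ge1$,

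$$\partial_{b_i}p_{q+1}=\frac{q+1}q\,\partial_{W_{ik}}p_q.$$

By assumption, all second $b$-derivatives of $p_1$ vanish on $\mathcal U\times\mathcal V$. By induction, all $b$-derivatives of $p_q$ of order $q+1$ vanish there. Thus $p_q$ is a polynomial in $b$ of degree at most $q$.

By Newton's identities, the same holds for the $q$-th elementary symmetric function of $x_k^1,\dots,x_k^m$. It follows that

$$R_k(X,b)=\prod_{j=1}^m\big(X-x_k^j(W_0,b)\big)$$

is a polynomial in $(X,b)$ of total degree $m$, monic in $X$.

**Step 3 (One neuron).** Let $s=1$ and put $P(z,x)=R_1(x,\,z-W_0x)$. This is an invertible linear substitution, so $P$ has degree $m$. Along a branch, $P(z,\phi(z))=0$ and $z$ ranges over an interval. By analyticity, the identity holds on $\mathbb R$.

**Step 4 (General modules).** Fix one branch, with $W=W_0$. Work in the fraction field of the real-analytic functions on $\mathcal V$. By Step 2, all $x_k$, and hence all $z_k$, are algebraic over $\mathbb R(b_1,\dots,b_s)$. The $s+1$ functions $z_1,\dots,z_s,x_1$ therefore satisfy a nonzero polynomial relation $Q$.

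Since $z$ ranges over an open set, analyticity gives $Q(z_1,\dots,z_s,\phi(z_1))\equiv0$. Expand $Q$ in monomials in $z_2,\dots,z_s$. Any nonzero coefficient is a polynomial $P$ with $P(z_1,\phi(z_1))\equiv0$. ∎

### A.4 Proof of Theorem 4.2

**Step 1 (Bézout case).** Let $P$ be a nonzero polynomial of least degree with $P(z,\phi(z))\equiv0$, so that $\deg P\le D$. The polynomial $P_x$ is nonzero, since a nonzero polynomial in $z$ alone cannot vanish on the graph. By minimality, $P_x(z,\phi(z))\not\equiv0$. Its zero set $\Sigma\subset\mathbb R$ is therefore discrete.

Take any finite set of nondegenerate fixed points of an $n$-neuron network. They persist under small changes of $b$. Since $b\mapsto z$ is a local diffeomorphism on each branch, we may arrange that no coordinate $z_i$ of any of them lies in $\Sigma$.

These fixed points solve the polynomial system

$$P\big((Wx+b)_i,\ x_i\big)=0,\qquad i=1,\dots,n.$$

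On the graph we have $P_z=-\phi'P_x$. So the Jacobian of this system at each of the fixed points is $\operatorname{diag}(P_x)(I-\Phi W)$, which is invertible. By Bézout's theorem, $n$ polynomial equations of degree at most $D$ in $n$ variables have at most $D^n$ isolated complex solutions. Thus $E(n)\le D^n$, and uncoupled neurons give equality.

**Step 2 (A non-affine trace doubles the count).** Suppose that a module has $m$ branches whose trace is not affine in $b$, for some $W\in\mathcal U$. Then there are $b\in\mathcal V$ and vectors $u,v$ whose mean response satisfies $\tau''(0)\ne0$. Choose a small open interval $\mathcal I$ on which the branches are bounded and neither $\tau'$ nor $\tau''$ vanishes.

Pick $h_1<h_2$ in $\mathcal I$. Since $\tau(h_1)\ne\tau(h_2)$, there are $\theta_0$ and $K\neq0$ with $\theta_0+K\tau(h_j)=h_j$ for $j=1,2$. The function $G$ is then strictly convex or strictly concave, and it vanishes at $h_1$ and $h_2$. It therefore alternates in sign at any points $\mu_0,\mu_1,\mu_2\in\mathcal I$ with $\mu_0<h_1<\mu_1<h_2<\mu_2$.

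Lemma 3.1 with $M=2$ now gives networks of the form (3) with at least

$$(2-o(1))\,m^N \tag{5}$$

nondegenerate fixed points, as $N\to\infty$.

**Step 3 (Part 2).** Take a single neuron with $D$ nondegenerate fixed points. If the graph of $\phi$ lies on no curve of degree at most $D$, Lemma 4.1 shows that Step 2 applies, and we may take $u=v=1$. The resulting weight matrix is $wI+KA$, which is symmetric. By (5), the count exceeds $D^n$ for large $n$. Equation (2) then gives a growth rate greater than $D$.

**Step 4 (Part 3).** Take an $s$-neuron module with $m=E(s)$ nondegenerate fixed points. If the graph lies on no algebraic curve, Lemma 4.1 again shows that Step 2 applies. Hence $E(sN)>E(s)^N$ for large $N$, and (2) gives $\Gamma>E(s)^{1/s}$. ∎

### A.5 Proof of Theorem 5.1 and Corollary 5.2

We choose four small positive parameters in the order $\eta,\nu,\varepsilon,\delta$.

**Step 1 (From copies to a chain).** Let $(W,b)$ be the given module, and put $g(z)=z-W\phi(z)-b$. The map $g$ has $m$ distinct zeros at which $Dg$ is invertible. Consider the system

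$$g(z_i)=\eta\,z_{i+1}\quad(i=1,\dots,N),\qquad z_{N+1}=0.$$

At $\eta=0$ it has $m^N$ nondegenerate solutions. Fix $\eta>0$ so small that they persist as distinct solutions, with every $Dg(z_i)$ invertible.

Each solution is determined by $z_1$. So the $N$-fold iterate $\Psi=(g/\eta)^{\circ N}:\mathbb R^s\to\mathbb R^s$ has $m^N$ distinct zeros. At each of them,

$$D\Psi=\eta^{-N}Dg(z_N)\cdots Dg(z_1)$$

is invertible.

**Step 2 (A common stabilizer).** We find a matrix $\Lambda$ such that all eigenvalues of $\Lambda\,D\Psi$ are negative at no fewer than $2^{-s}m^N$ of these zeros.

Each leading principal minor of $Q\,D\Psi$ is a nonzero polynomial in the entries of the matrix $Q$. Choose $Q$ so that none of these minors vanishes at any of the $m^N$ zeros. At least $2^{-s}m^N$ of the zeros share the same sequence of signs, and we keep only these. After changing the signs of some rows of $Q$, all leading minors $\Delta_1,\dots,\Delta_s$ are positive at each zero that we kept. Put $\Delta_0=1$.

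The characteristic polynomial of $\operatorname{diag}(\nu,\nu^2,\dots,\nu^s)\,Q\,D\Psi$ is

$$\sum_{j=0}^s(-1)^j\,\nu^{j(j+1)/2}\big(\Delta_j+O(\nu)\big)\,\lambda^{s-j}.$$

For $1\le k\le s$, substitute $\lambda=\nu^k\xi$. The lowest power of $\nu$ occurs exactly for $j=k-1$ and $j=k$. After division by this power, the polynomial tends to $\pm\,\xi^{s-k}(\Delta_{k-1}\xi-\Delta_k)$ as $\nu\to0$.

So for small $\nu$ there is a real eigenvalue $\nu^k(\Delta_k/\Delta_{k-1}+o(1))$ for each $k$. These $s$ eigenvalues are distinct and positive. Fix a $\nu$ that works for all the zeros we kept, and set $\Lambda=-\operatorname{diag}(\nu,\dots,\nu^s)\,Q$.

**Step 3 (Closing the loop with linear units).** Take state variables $t,x_1,\dots,x_N\in\mathbb R^s$, and define affine functions of the state by

$$L_1=t,\qquad L_{i+1}=(L_i-Wx_i-b)/\eta.$$

Note that $L_i$ depends only on $t,x_1,\dots,x_{i-1}$. Consider the simultaneous update

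$$x_i\mapsto\phi(L_i),\qquad t\mapsto t+\varepsilon\Lambda L_{N+1}. \tag{6}$$

For a given $t$, the equations $x_i=\phi(L_i)$ have a unique solution $x(t)$, and $L_{N+1}(t,x(t))=\Psi(t)$. So every zero of $\Psi$ gives a fixed point of (6).

**Step 4 (Local stability).** Consider a fixed point that comes from a zero kept in Step 2. Write the linearized $x$-update as $\delta x\mapsto C\,\delta t+R\,\delta x$. The matrix $R$ is strictly block lower triangular, hence nilpotent. Differentiating the equations for $x(t)$ gives $C+R\,Dx(t)=Dx(t)$.

In the coordinates $\delta t$ and $y=\delta x-Dx(t)\,\delta t$, the Jacobian of (6) is therefore

$$\begin{pmatrix}I+\varepsilon\Lambda D\Psi&O(\varepsilon)\\ O(\varepsilon)&R+O(\varepsilon)\end{pmatrix}.$$

The matrix $\Lambda D\Psi$ has distinct negative eigenvalues. So in a suitable norm, $\|I+\varepsilon\Lambda D\Psi\|\le1-\beta\varepsilon$ for some $\beta>0$ and all small $\varepsilon$. Since $R$ is nilpotent, there is a norm on $y$ with $\|R\|\le\frac12$.

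In the combined norm $|\delta t|+\sqrt\varepsilon\,|y|$, the image of $(\delta t,y)$ has size at most

$$\big(1-\beta\varepsilon+O(\varepsilon^{3/2})\big)\,|\delta t|+\big(\tfrac12+O(\sqrt\varepsilon)\big)\sqrt\varepsilon\,|y|.$$

This is a strict contraction for small $\varepsilon$. Fix an $\varepsilon$ that works for all of these finitely many fixed points.

**Step 5 (Replacing the linear units by critical neurons).** Choose $z_0$ with $\alpha=\phi'(z_0)\ne0$, and put

$$\phi_\delta(a)=\frac{\phi(z_0+\delta a/\alpha)-\phi(z_0)}{\delta}.$$

As $\delta\to0$, the function $\phi_\delta$ tends to the identity in $C^1$ on compact sets. Replace the second update in (6) by $t\mapsto\phi_\delta(t+\varepsilon\Lambda L_{N+1})$. Attracting fixed points persist under $C^1$-small perturbations, so for small $\delta$ all those of Step 4 survive and remain distinct.

In the variable $x_0=\phi(z_0)\mathbf 1+\delta\,t$, the new update is

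$$x_0\mapsto\phi\Big(z_0\mathbf 1+\frac\delta\alpha\big(t+\varepsilon\Lambda L_{N+1}\big)\Big).$$

Its argument is affine in $(x_0,x_1,\dots,x_N)$, and so is each $L_i$. We have obtained a network of the form (1) with $s(N+1)$ neurons and at least $2^{-s}m^N$ attracting fixed points.

**Step 6 (Growth rates).** Letting $N\to\infty$ gives $\lim_nS(n)^{1/n}\ge m^{1/s}$. Taking the supremum over all modules gives $\lim_nS(n)^{1/n}\ge\Gamma$. The reverse inequality holds because attracting fixed points are nondegenerate. This proves Theorem 5.1.

Corollary 5.2 follows from the strict inequality (4) for tanh, and from part 2 of Theorem 4.2 in general. ∎
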